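# Multi-Objective Stochastic Optimization at the Utopia Point

Claude

*Autonomous unpublished manuscript*

## A 1/M Rate for ℓ_p Compromise Solutions with Finite p, and Matching Lower Bounds

**Problem Definition:** A decision maker with K bounded performance metrics wants a policy whose expected performance is closest, in the ℓ_p norm, to the utopia point. Lyu, Cheung, Teo and Wang (2024) learn a lottery over weighted-sum policies from M i.i.d. scenarios, with error O(1/√M). We ask how small this error can be.

**Methodology/Results:** Suppose that metric k lies in [0, Δ_k] and that weighted-sum problems are solved exactly. For every 1 < p < ∞ we construct a lottery with expected error at most 32(p−1)‖Δ‖_p/M, without convexity, smoothness or non-degeneracy assumptions. For single-period problems we add a high-probability version. We also show that, for single-period problems with metrics in [0,1], the minimax error is

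$$K^{1/p}\min\Big\{1,\ \frac{p-1}{M},\ \sqrt{\frac{\ln K}{M}}\Big\}$$

up to universal constants, for all p ∈ [1,∞] and K, M ≥ 2. The 1/M bound extends to any number of recourse stages with the same constant, given exact dynamic programming and the single-objective value functions. The target matters: for some attainable targets the order 1/√M cannot be improved.

**Managerial Implications:** Each metric should be charged for what it loses against its own best decision in the realized scenario. For finite p, weights trained on these charges need O(1/ε) scenarios for accuracy ε, instead of O(1/ε²), and they can be reused without retraining.

**Key words:** Multi-objective Optimization; Compromise Solution; Sample Complexity; Online Algorithms

## 1. Introduction

A ride-sourcing platform judges its dispatch rule by several key performance indicators (KPIs), such as revenue, service quality and pick-up distance. Optimizing each KPI separately gives the utopia point, which usually no policy attains. A compromise solution (Yu 1973) comes as close to this point as possible.

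Lyu et al. (2024) showed how to approximate a compromise solution when supply and demand are random. They run an online policy on M sampled scenarios, weight each KPI by its debt to the utopia point, and deploy a weight vector drawn at random from the run. Their Theorems 1 and 3 bound the error by O(1/√M), for single-period and multi-period problems respectively.

Is this the best rate? The debt in their policy has two sources. Part of it is caused by the decisions, and part by scenarios that happen to be poor for a KPI under every decision. The second part has mean zero and can be removed. What remains is a nonnegative *shortfall*, whose variance is at most proportional to its mean. The noise is therefore small close to the utopia point, which is where the distance function is most sharply curved.

We use this observation to make the following contributions. Throughout, KPI k lies in [0, Δ_k], samples are i.i.d., weighted-sum problems are solved exactly, and the target is the utopia point.

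1. For 1 < p < ∞, we reduce the error from O(1/√M) to 32(p−1)‖Δ‖_p/M (Theorem 1). The earlier mechanism can have error of order 1/√M even for K = p = 2 (Example 1).
2. We strengthen the error criterion. The earlier proof averages performance over the training data before measuring the distance. We measure the distance of the policy that is actually deployed. The tool is a moment inequality for the average of two independent runs. In the single-period case we also obtain a high-probability bound (Theorem 3).
3. For single-period problems with KPIs in [0,1], we determine the minimax error up to universal constants, jointly in p, K and M (Theorem 2).
4. We extend Theorem 1 to multi-period problems, given exact dynamic programming and the single-objective value functions. The horizon enters only through the ranges of the total KPIs (Theorem 4).

Section 2 discusses earlier work. Sections 3 and 4 treat the single-period and multi-period problems. Section 5 returns to ride-sourcing, and Section 6 concludes. Appendix A contains the proofs.

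## 2. Literature Review

The closest work is Lyu et al. (2024), whose model we adopt. We also keep their device of turning the weights of an online policy into a lottery, which comes from work on resource pooling (Zhong et al. 2018, Lyu et al. 2019).

Agrawal and Devanur (2015) study online stochastic convex programming. They obtain rates of order $M^{-1/2}$ for Lipschitz objectives, including $\sqrt{\ln K/M}$ for the ℓ_∞ distance. That branch of our upper bound is therefore not new. They obtain $\tilde O(1/M)$ for smooth objectives, but a norm is not smooth at the origin. Applying such a bound to the squared Euclidean distance divides it by the optimal distance, and the worst case remains about $M^{-1/2}$. Yang et al. (2026) prove $\tilde O(1/M)$ regret for online item allocation under generalized-mean welfare with exponent below one, which is a different objective.

Shortfalls connect the compromise problem to online ℓ_p load balancing (Awerbuch et al. 1995). For p ≥ 2 and random arrival order, Molinaro (2017) achieves load $(1+\varepsilon)\mathrm{OPT}+O(p(K^{1/p}-1)/\varepsilon)$. Kesselheim and Singla (2020) extend the method to costs revealed after acting. Applied to shortfalls, Molinaro's bound still leaves a term of order $M^{-1/2}$. His matching lower bound concerns instances with OPT of order $pK^{1/p}$, so it does not preclude a 1/M rate. These online results control the realized average of a run, whereas we need the mean performance of the lottery that the run leaves behind.

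Several ingredients of our proofs are borrowed. The shifted p-th power weights adapt Molinaro's potential, and linearly increasing sample weights are standard (Lacoste-Julien et al. 2012). Expressing a loss as a sum of Bellman gaps is the performance difference identity (Kakade and Langford 2002), and our tail bound for that sum follows Garsia (1973). The validation step is a median-of-means comparison (cf. Lugosi and Mendelson 2020). The lower bounds use the usual testing method (Tsybakov 2009) and a sparsity argument like that of Jaggi (2013). To our knowledge, the 1/M guarantees, the two-run inequality and the joint minimax rate are new.

## 3. Models and Analysis: Single Period Problem

### 3.1. Problem Description

A scenario $\omega\sim\Psi$ is observed, and then a decision $x\in\mathcal X(\omega)$ is made. There are $K\ge2$ KPIs, with

$$0\le f_k(x,\omega)\le\Delta_k$$

for known constants $\Delta_k>0$. For every weight vector $z\ge0$, we assume that $\max_{x\in\mathcal X(\omega)}z^\top f(x,\omega)$ is attained, with a maximizer selected measurably in $(z,\omega)$. The resulting *weighted-sum policy* is denoted by $\pi_z$. Neither $\mathcal X(\omega)$ nor $f$ needs any convexity.

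The utopia point is $U_k=\mathbf E[\max_xf_k(x,\omega)]$. For a possibly randomized policy π, let $w(\pi)=U-\mathbf E_\pi[f]\ge0$. The compromise problem is

$$d_p=\inf_\pi\|w(\pi)\|_p .$$

Allowing randomization can only lower $d_p$. Our upper bounds therefore also hold against deterministic decision rules.

A *mechanism* knows $\mathcal X$ and $f$, receives M i.i.d. scenarios, and returns a possibly randomized policy $\hat\pi$. The vector $v=w(\hat\pi)$ depends on the training data. We distinguish two errors:

$$\underbrace{\|\mathbf Ev\|_p-d_p}_{\text{averaged error}}\ \le\ \underbrace{\mathbf E\|v\|_p-d_p}_{\text{deployed error}} .$$

The first describes a decision maker who retrains on fresh data before every decision. The second describes one who trains once. The proof of Theorem 1 of Lyu et al. (2024) bounds the averaged error by

$$\sqrt{8/M}\;K^{(1/p-1/2)^+}\|\Delta\|_2 .\tag{1}$$

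The next example shows that their mechanism does not have a faster rate.

**Example 1.** Let $K=p=2$, $x\in[0,1]$ and $a=1/(32\sqrt M)$. Let $\omega=\pm1$ with equal probability, and set

$$f_1=\tfrac12+\tfrac\omega4-2ax,\qquad f_2=\tfrac12-\tfrac\omega4-a(1-x).$$

Then $U=(\frac12,\frac12)$. A policy with mean decision $\bar x$ has $w=a(2\bar x,1-\bar x)$, so $d_2=2a/\sqrt5$.

Their policy weights each KPI by the positive part of its average debt $U_k-f_k$. If $\omega_1+\dots+\omega_m>\sqrt m/4$ and $m\le M$, the first debt is negative and the second is positive. The next weight vector then selects $x=1$. By the central limit theorem, the probability of this event tends to a limit above 0.401. Hence $\bar x\ge0.4$ for large M, and the averaged error is at least $a(1-2/\sqrt5)>1/(320\sqrt M)$. ∎

### 3.2. An Online Policy Driven by Shortfalls

Define the shortfall of decision x on KPI k by

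$$g_k(x,\omega)=\max_{x'\in\mathcal X(\omega)}f_k(x',\omega)-f_k(x,\omega)\in[0,\Delta_k].$$

Then $w(\pi)=\mathbf E_\pi[g]$. Let ξ be an independent exponential random variable with mean one, and let $A_n=n(n+1)/2$.

**Shortfall Debt (SD_p) policy, for 1 < p < ∞.** Set $W(0)=0$. For $m=1,\dots,n$, do:

1. Compute the weights
$$z_k(m)=\mathbf E_\xi\big[(W_k(m-1)+m\Delta_k\xi)^{p-1}\big],\qquad k=1,\dots,K.$$
2. Apply $\pi_{z(m)}$ to a fresh scenario, and record its shortfall vector $G(m)$.
3. Set $W(m)=W(m-1)+m\,G(m)$.

The policy does not need to know U. Step 2 solves one weighted problem and K single-objective problems. The latter are the same problems that one would solve to estimate U.

**Example 2.** For p = 2 the weights are $z_k(m)=W_k(m-1)+m\Delta_k$. For p = 3 they are $(W_k(m-1)+m\Delta_k)^2+(m\Delta_k)^2$. In general each weight is a one-dimensional integral. For p = 1 no learning is needed, since the weight vector $(1,\dots,1)$ is optimal. ∎

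**Proposition 1.** *For $1<p<\infty$ and $n\ge1$, policy SD_p satisfies*

$$\Big(\mathbf E\big\|W(n)/A_n\big\|_p^p\Big)^{1/p}\le d_p+\frac{6(p-1)\|\Delta\|_p}{n+1}.$$

By Jensen's inequality, the lottery that uses $z(m)$ with probability $m/A_n$ has averaged error at most $6(p-1)\|\Delta\|_p/(n+1)$.

### 3.3. Randomized Mechanism and Compromise Solutions

Proposition 1 does not directly bound the deployed error. The mean shortfall of the lottery differs from $W(n)/A_n$ by noise that can have order $n^{-1/2}$, and this noise is correlated with $W(n)$. We remove the correlation by pooling two runs.

**Algorithm 1 (Two-Run Mechanism).**

1. Input $M\ge2$, and let $n=\lfloor M/2\rfloor$.
2. Run SD_p twice, on independent sets of n scenarios. Let the weights be $z(m)$ and $z'(m)$, for $m=1,\dots,n$.
3. Return the lottery that uses each of $\pi_{z(m)}$ and $\pi_{z'(m)}$ with probability $m/(2A_n)$.

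**Theorem 1.** *Consider the model of Section 3.1 with $1<p<\infty$ and $M\ge2$. The policy $\hat\pi$ returned by Algorithm 1 satisfies*

$$\mathbf E\|w(\hat\pi)\|_p\le d_p+\frac{32(p-1)\|\Delta\|_p}{M}.$$

Since $\|\Delta\|_p\le K^{(1/p-1/2)^+}\|\Delta\|_2$, the scale factor is never larger than the one in (1). The next theorem identifies the best possible dependence on all three parameters. We read $K^{1/\infty}$ as 1.

**Theorem 2.** *Consider single-period problems with $\Delta_1=\dots=\Delta_K=1$. For $p\in[1,\infty]$ and $K,M\ge2$, let*

$$\rho=K^{1/p}\min\Big\{1,\ \frac{p-1}M,\ \sqrt{\frac{\ln K}M}\Big\}.$$

*(a) A mechanism that returns a lottery over weighted-sum policies has deployed error at most $98\rho$ on every instance.*

*(b) There is a model with finitely many scenarios, a simplex of decisions and linear KPIs, together with a finite family of distributions having the same utopia point, with the following property. Every mechanism has averaged error at least $c\rho$ under some distribution in the family. Here $c>0$ is a universal constant.*

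Thus the minimax error has order ρ under both criteria, even if U is known. The construction in (b) also gives an attainable target for which the order $M^{-1/2}$ is unavoidable for every p (Remark 1 in Appendix A.3).

A validation step turns Theorem 1 into a high-probability guarantee.

**Algorithm 2 (Validated Mechanism).**

1. Input $n\ge2$ and an odd integer R. Train R policies independently by Algorithm 1, on n scenarios each.
2. Draw R further blocks of n scenarios. Let $\hat v_{ib}$ be the average shortfall of policy i on block b, with a fresh lottery draw for every scenario.
3. Compute the scores $s_{ib}=\|\hat v_{ib}\|_p-\min_j\|\hat v_{jb}\|_p$. Return a policy with the smallest median score over the blocks.

**Theorem 3.** *Consider the model of Section 3.1 with $1<p<\infty$. Let $\delta\in(0,1/2]$, and let R be the smallest odd integer with $R\ge16\ln(6/\delta)$. Algorithm 2 uses at most $M=2Rn$ scenarios. With probability at least $1-\delta$, its output satisfies*

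$$\|w(\hat\pi)\|_p-d_p\le\frac{2080\,p\|\Delta\|_p}{n}=O\Big(\frac{p\|\Delta\|_p\ln(1/\delta)}M\Big).$$

## 4. Multi-Period Stochastic Environment

Now a sample is a path of scenarios $\omega^1,\dots,\omega^T$, which may be correlated and non-stationary. In period t the decision maker observes the history $H^t=(\omega^{1:t},x^{1:t-1})$, which determines the state $y^t$, and chooses a feasible $x^t$. Let

$$F_k=\sum_{t=1}^Tf_k(x^t,y^t,\omega^t).$$

We assume that $0\le F_k\le\Delta_k$ on every feasible path. Define $U_k=\max_\pi\mathbf E_\pi[F_k]$, $w(\pi)=U-\mathbf E_\pi[F]$ and $d_p=\inf_\pi\|w(\pi)\|_p$, where π ranges over non-anticipative policies.

Like Lyu et al. (2024), we assume that for every $z\ge0$ we can compute a policy $\pi_z$ maximizing $z^\top\mathbf E_\pi[F]$. We also use the value functions of the K dynamic programs that define U:

$$J_k^{T+1}=F_k,\qquad Q_k^t(H^t,x)=\mathbf E[J_k^{t+1}\mid H^t,x^t=x],\qquad J_k^t(H^t)=\max_xQ_k^t(H^t,x).$$

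The maxima are over feasible decisions and are assumed to be attained measurably, so that $U_k=\mathbf E[J_k^1]$. The shortfall of a path is its sum of Bellman gaps,

$$G_k=\sum_{t=1}^T\big[J_k^t(H^t)-Q_k^t(H^t,x^t)\big]\ge0.\tag{2}$$

For T = 1 this is the shortfall of Section 3. In general the direct bound on $G_k$ is only $T\Delta_k$. However, $G_k$ has an exponential tail on the scale $\Delta_k$, which is the reason for the variable ξ in SD_p.

**Theorem 4.** *Under the assumptions of this section, let $1<p<\infty$ and $M\ge2$. Run Algorithm 1 on i.i.d. sample paths with the shortfalls (2), and draw from the returned lottery once at the start of each path. For every horizon T, the resulting policy is non-anticipative and satisfies*

$$\mathbf E\|w(\hat\pi)\|_p\le d_p+\frac{32(p-1)\|\Delta\|_p}{M}.$$

For fixed finite p, accuracy ε thus takes $O(1/\varepsilon)$ weighted dynamic programs, compared with $O(1/\varepsilon^2)$ in Theorem 3 of Lyu et al. (2024).

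An exact dynamic programming solver carries information about the distribution, so Theorem 2(b) does not apply to this model. When K is unrestricted, the rate is nevertheless optimal among lotteries over M deterministic policies.

**Proposition 2.** *Let $1<p<\infty$ and $M\ge p^2$. There is a deterministic instance with $T=1$, finitely many decisions, $K=\binom{2M}{M}$ and $\Delta_k=1$, on which every lottery over at most M deterministic policies has error at least $(p-1)\|\Delta\|_p/(64M)$.*

## 5. Application: Ride-Sourcing Markets

Consider one batch of the matching model of Lyu et al. (2024), with bounded batch sizes and edge values. The decisions are bipartite matchings, and the four KPIs are linear in the matching. Each training scenario therefore requires five assignment problems, and each deployed decision requires one.

For the Euclidean distance and accuracy $10^{-3}\|\Delta\|_2$, bound (1) asks for 8,000,000 scenarios. Proposition 1 gives the same averaged error with 6,000 scenarios. Theorem 1 gives this accuracy in deployed error with 32,000. These figures compare worst-case guarantees, and we report no experiments.

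For a full day of matching, Theorem 4 needs exact dynamic programming. Like the earlier theorem, it does not cover the myopic heuristics used at city scale.

## 6. Conclusion

For bounded KPIs and finite p, the compromise solution at the utopia point can be learned at rate 1/M using exact weighted-sum optimization. In the single-period problem this rate is optimal, and Theorem 2 shows how it gives way to $\sqrt{\ln K/M}$ as p grows. The best numerical constants remain open, as does the effect of approximate value functions on Theorem 4.

# Appendix

## A. Proofs of Main Results

We prove Proposition 1 and Theorem 4 in the multi-period model. Theorem 1 is the case T = 1. Theorems 2(a) and 3 build on Theorem 1, while Theorem 2(b) and Proposition 2 are independent of it.

For $1<p<\infty$ we write $r=p-1$, $q=p/r$, $D=\|\Delta\|_p$ and $d=d_p$. The policy $\pi_z$ minimizes $z^\top w(\pi)$, so Hölder's inequality gives

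$$z^\top w(\pi_z)\le\|z\|_q\,d\qquad\text{for all }z\ge0.\tag{3}$$

### A.1. Proof of Proposition 1

We first bound convex functions of a shortfall. We then derive a recursion for the p-th moment of the debt, and finally solve the recursion.

**Step 1: A convex-function bound.**

**Lemma 1.** *Under any non-anticipative policy π, $\mathbf E[G_k]=w_k(\pi)$. If ψ is convex on $[0,\infty)$ with a locally absolutely continuous derivative, then*

$$\mathbf E\psi(G_k)\le\psi(0)+w_k(\pi)\,\mathbf E\psi'(\Delta_k\xi).$$

*Proof.* We drop the index k. Let $\mathcal F_t=\sigma(H^t,x^t)$, and let $G^{\ge t}$ be the part of the sum (2) from period t onward. Since $Q^s=\mathbf E[J^{s+1}\mid\mathcal F_s]$, the conditional expectations telescope:

$$\mathbf E[G^{\ge t}\mid\mathcal F_t]=J^t-\mathbf E[F\mid\mathcal F_t]\le\Delta .$$

Taking t = 1 proves the first claim.

Fix $u\ge0$, and let τ be the first period at which the partial sum in (2) exceeds u. The event $\{\tau=t\}$ belongs to $\mathcal F_t$, and on it $G-u\le G^{\ge t}$. Summing over t gives

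$$\varphi(u):=\mathbf E(G-u)^+\le\Delta\,\mathbf P(G>u).$$

The function φ is Lipschitz, with $\varphi'(u)=-\mathbf P(G>u)$ almost everywhere. Hence $\varphi'\le-\varphi/\Delta$, and so $\varphi(u)\le\mathbf E[G]e^{-u/\Delta}$. Taylor's formula and Tonelli's theorem now yield

$$\begin{aligned}\mathbf E\psi(G)&=\psi(0)+\psi'(0)\mathbf E[G]+\int_0^\infty\psi''(u)\varphi(u)\,du\\&\le\psi(0)+\mathbf E[G]\Big(\psi'(0)+\int_0^\infty\psi''(u)e^{-u/\Delta}du\Big).\end{aligned}$$

The last bracket equals $\mathbf E\psi'(\Delta\xi)$. ∎

**Step 2: A recursion.** Condition on the first m−1 samples, and apply Lemma 1 to $\psi(u)=(W_k(m-1)+mu)^p$. Here $\mathbf E\psi'(\Delta_k\xi)=pm\,z_k(m)$. Summing over k and using (3),

$$\mathbf E\big[\|W(m)\|_p^p\mid\text{past}\big]\le\|W(m-1)\|_p^p+pm\,d\,\|z(m)\|_q .$$

For $y\ge0$ we have $\|(y_k^r)_k\|_q=\|y\|_p^r$. The triangle inequality therefore gives

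$$\|z(m)\|_q\le\mathbf E_\xi\|W(m-1)+m\xi\Delta\|_p^r\le\mathbf E_\xi\big(\|W(m-1)\|_p+mD\xi\big)^r .$$

Let $N_m=(\mathbf E\|W(m)\|_p^p)^{1/p}$. For a constant $a\ge0$, the inequalities of Jensen and Minkowski give $\mathbf E(\|W(m-1)\|_p+a)^r\le(N_{m-1}+a)^r$. Consequently

$$N_m^p\le N_{m-1}^p+pm\,d\;\mathbf E(N_{m-1}+mD\xi)^r,\qquad N_0=0.\tag{4}$$

**Step 3: Solving the recursion.** If d = 0, then $N_m=0$ for all m. Assume d > 0. Let $\beta_1=2$ and $\beta_m=3m$ for $m\ge2$. For every $m\ge2$,

$$\beta_{m-1}\ge m\qquad\text{and}\qquad\beta_m-\beta_{m-1}\ge\frac{2m}{m-1}=\frac{m^2}{A_{m-1}}.\tag{5}$$

We show by induction that $N_m\le y_m:=A_md+r\beta_mD$.

For m = 1, put $j=\lceil r\rceil\le p$. Then $\mathbf E\xi^r\le(j!)^{r/j}\le p^r$. By (4) and the weighted AM–GM inequality,

$$N_1\le p\,d^{1/p}D^{r/p}\le d+rD\le y_1 .$$

For $m\ge2$, write $y=y_{m-1}$. By (5), $y-rmD\ge A_{m-1}d>0$. Hence

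$$\mathbf E(y+mD\xi)^r\le y^r\,\mathbf Ee^{rmD\xi/y}=y^r\Big(1+\frac{rmD}{y-rmD}\Big)\le y^r\Big(1+\frac{rmD}{A_{m-1}d}\Big).$$

The right side of (4) increases with $N_{m-1}$. Using the convexity of $t^p$ and then (5),

$$N_m^p\le y^p+py^r\Big(md+\frac{rm^2D}{A_{m-1}}\Big)\le\Big(y+md+\frac{rm^2D}{A_{m-1}}\Big)^p\le y_m^p .$$

This completes the induction. In particular,

$$N_n\le A_nd+3rnD.\tag{6}$$

Dividing by $A_n$ proves Proposition 1. ∎

### A.2. Proof of Theorems 1 and 4

The idea is to pair the debt of each run with the noise of the other run. We begin with a deterministic inequality.

**Step 1: A surrogate for $t^p$.** Define on ℝ

$$\psi(t)=\begin{cases}t^p,&t\ge1,\\ 1+\frac pr\big(e^{r(t-1)}-1\big),&t\le1.\end{cases}$$

**Lemma 2.** *The function ψ is increasing, convex and twice continuously differentiable, and $\psi''\le r\psi'$. For all $t\ge0$,*

$$\psi(t)\le t^p\le\psi(t)+\frac{\psi(t)-1}p+1-t.\tag{7}$$

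*Proof.* The first assertions follow by differentiation. For $t\ge1$, (7) reduces to $t^p-1\ge p(t-1)$. On [0,1] we have $\psi'(t)=pe^{r(t-1)}\ge pt^r$. Since $\psi(1)=1$, this gives the left inequality.

With $u=1-t\in[0,1]$, the right inequality states that

$$\Phi(u):=1+u-\frac{r+2}r\big(1-e^{-ru}\big)-(1-u)^{r+1}\ge0 .$$

Suppose first that $r\le2$. The inequality $1-e^{-s}\le2s/(2+s)$, valid for $s\ge0$, gives

$$\Phi(u)\ge(1-u)\Big[\frac{2-ru}{2+ru}-(1-u)^r\Big].$$

By Bernoulli's inequality, $(1-u)^r\le(1-ru/2)^2\le(2-ru)/(2+ru)$. So $\Phi\ge0$.

Suppose next that $r\ge2$. We have $\Phi(0)=\Phi'(0)=0$ and

$$\big(e^{ru}\Phi'(u)\big)'=re^{ru}\big[1-(r+1)u(1-u)^{r-1}\big].$$

The function $(r+1)u(1-u)^{r-1}$ has maximum $\frac{r+1}r(1-\frac1r)^{r-1}\le\frac32\cdot\frac12$ on [0,1]. Hence $\Phi'\ge0$, and again $\Phi\ge0$. ∎

**Step 2: The two-run inequality.**

**Lemma 3.** *Let $(V,W)$ and $(V',W')$ be i.i.d. pairs of bounded nonnegative random variables with $\mathbf EV=\mathbf EW=\mu$. Suppose that, for some $b\ge0$,*

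$$\mathbf E\exp\Big\{\lambda\Big(\frac V{1+\lambda b}-W\Big)\Big\}\le1\qquad\text{for all }\lambda>0.\tag{8}$$

*Then, with $\nu=(\mathbf EW^p)^{1/p}$,*

$$\mathbf E\Big(\frac{V+V'}2\Big)^p\le2(\nu+rb)^p-\mu^p .$$

*Proof.* The case ν = 0 is trivial. Otherwise, divide the random variables and b by ν. This preserves (8), so we may assume that ν = 1 and hence $\mu\le1$.

Put $a=1+rb$, $Y=V/a-W$ and $Y'=V'/a-W'$. By (8), $\mathbf Ee^{rY'}\le1$. Exchanging the noise terms of the two pairs gives

$$Z:=\frac{V+V'}{2a}=\frac{W+Y'}2+\frac{W'+Y}2 .$$

By convexity and symmetry, $\mathbf E\psi(Z)\le\mathbf E\psi(W+Y')$.

For fixed t, the map $s\mapsto\psi(t+r^{-1}\ln s)$ is increasing on $(0,\infty)$. It is also concave, because $\psi''\le r\psi'$. Since $Y'$ is independent of W, Jensen's inequality applied to $s=e^{rY'}$ gives

$$\mathbf E\psi(Z)\le\mathbf E\psi(W+Y')\le\mathbf E\psi(W)\le\mathbf EW^p=1.$$

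As $Z\ge0$, the right inequality in (7) yields $\mathbf EZ^p\le2-\mu/a$. Multiplying by $a^p$ gives the bound $2a^p-\mu a^r\le2a^p-\mu^p$. ∎

**Step 3: The deployed error.** For the first run, let $W=W(n)$ and

$$V=\sum_{m=1}^nm\,w(\pi_{z(m)}).$$

Define $W'$ and $V'$ in the same way for the second run. Then $w(\hat\pi)=(V+V')/(2A_n)$, and $\mathbf EV=\mathbf EW$ by Lemma 1. The vector $\mathbf EV/A_n$ is the mean shortfall of a randomized policy, so $\|\mathbf EV\|_p\ge A_nd$.

Fix k and $\lambda>0$. Lemma 1, applied to $u\mapsto e^{-\lambda mu}$, gives for $m\le n$

$$\mathbf E\big[e^{-\lambda mG_k(m)}\mid\text{past}\big]\le1-\frac{\lambda m\,w_k(\pi_{z(m)})}{1+\lambda m\Delta_k}\le\exp\Big\{-\frac{\lambda m\,w_k(\pi_{z(m)})}{1+\lambda n\Delta_k}\Big\}.$$

Iterating over m shows that $(V_k,W_k)$ satisfies (8) with $b=n\Delta_k$. We apply Lemma 3 to each coordinate and sum. The vector of moments $\nu_k=(\mathbf EW_k^p)^{1/p}$ has ℓ_p norm $N_n$, so Minkowski's inequality gives

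$$A_n^p\,\mathbf E\|w(\hat\pi)\|_p^p\le2(N_n+rnD)^p-(A_nd)^p .$$

Let $\varepsilon=8rD/(n+1)$. By (6) and the convexity of $t^p$,

$$\mathbf E\|w(\hat\pi)\|_p^p\le2(d+\varepsilon)^p-d^p\le(d+2\varepsilon)^p .$$

Finally, $n+1\ge M/2$ gives $2\varepsilon\le32rD/M$. Jensen's inequality completes the proof. ∎

### A.3. Proof of Theorem 2

**Upper bound.** For p = 1, equal weights have zero error. Let p > 1. Every policy has error at most $K^{1/p}$, and Theorem 1 covers the case in which $(p-1)/M$ attains the minimum in ρ.

In the remaining case, $s:=\sqrt{\ln K/M}\le1$ and $p\ge p':=1+Ms$. Run Algorithm 1 with exponent $p'$. We have $K^{1/p'}\le e^s\le1+2s\le3$. Also $d_{p'}\le K^{1/p'}d_p$ and $d_p\le K^{1/p}$. Therefore

$$\mathbf E\|w(\hat\pi)\|_p\le\mathbf E\|w(\hat\pi)\|_{p'}\le(1+2s)d_p+96s\le d_p+98\,sK^{1/p}.$$

**Lower bound.** We may assume p > 1. Write $n=M+1$ and $|w|=K^{-1/p}\|w\|_p$. For $w\ge0$, the quantity $|w|$ lies between the average and the maximum of the coordinates.

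**Step 1: The instances.** Let L be an integer with $2\le L\le K$ and $\ln L\le n$, to be chosen in Step 3. Set

$$\gamma=\frac16\sqrt{\frac{\ln L}n}\le\frac16,\qquad\kappa=\frac\gamma3,\qquad\theta=\frac{1/2+\gamma}5\in\Big[\frac1{10},\frac2{15}\Big].$$

Choose disjoint groups of KPIs $I_1,\dots,I_L$, each of size $\lfloor K/L\rfloor\ge K/(2L)$. A scenario is a vector $\omega\in\{0,1\}^L$. Under $\Psi_j$, for $j=1,\dots,L$, its bits are independent with

$$\mathbf P(\omega_i=1)=\tfrac12+\gamma\,\mathbb I(i=j).$$

There are L regular actions and K auxiliary actions.

- Regular action l has $g_k=(\omega_i+\gamma\,\mathbb I(i\ne l))/5$ for $k\in I_i$, and $g_k=\theta$ for KPIs outside the groups.
- Auxiliary action k has $g_k=0$, and all its other coordinates equal 1.

A decision is a probability vector over these actions, and g is extended linearly. Let $f_k=1-g_k$. The auxiliary actions ensure that g is the shortfall and that $U=(1,\dots,1)$ under every $\Psi_j$.

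If only regular actions are used, with mean decision $\bar x$, the mean shortfall under $\Psi_j$ is

$$w_k=\theta+\frac\gamma5\big(\mathbb I(i=j)-\bar x_i\big),\qquad k\in I_i .\tag{9}$$

The K coordinates of w average to θ, and action j makes them all equal to θ.

In each scenario, all regular actions have the same coordinate average, which is below 1/4. Each auxiliary action has coordinate average at least 1/2. A mechanism that puts expected mass η on auxiliary actions therefore has $|\mathbf Ev|\ge\theta+\eta/4$. In particular, $d_p=K^{1/p}\theta$.

Moving the auxiliary mass to regular action 1 changes $|\mathbf Ev|$ by at most η. This multiplies the averaged error by at most 5. It thus suffices to consider mechanisms that use only regular actions.

**Step 2: The index j is hard to identify.** After averaging over internal randomness, the deployed decision is a probability vector x that depends on n scenarios: the M training scenarios and the current one.

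Let $\mathbf E_0$ refer to uniform bits, and let $Z_j$ be the likelihood ratio of the n scenarios under $\Psi_j$. Then

$$\mathbf E_0(Z_j-1)^2=(1+4\gamma^2)^n-1\le L^{1/9}-1\le\frac{L^{1/9}\ln L}9\le\frac L{16}.$$

Since $\sum_jx_j^2\le1$, the Cauchy–Schwarz inequality gives

$$\frac1L\sum_j\mathbf E_j[x_j]=\frac1L+\frac1L\mathbf E_0\sum_jx_j(Z_j-1)\le\frac1L+\frac14\le\frac34 .$$

Fix j with $\mathbf E_j[x_j]\le3/4$, and let $w=\mathbf E_jv$. By (9),

$$w_k\ge\theta+\gamma/20\ge\theta(1+\kappa)\qquad\text{for all }k\in I_j.\tag{10}$$

**Step 3: The choice of L.** For finite p, convexity and Taylor's formula give

$$(1+t)^p\ge1+pt+\frac{p(p-1)}4\min\{t^+,1\}^2\qquad\text{for }t\ge-1.\tag{11}$$

*Case $p\le144\sqrt n$.* Take L = 2, so that $\kappa^2=\ln2/(324n)$. Apply (11) to $t=w_k/\theta-1$ and average over k. The linear terms cancel, and $I_j$ contains at least a quarter of the KPIs. By (10),

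$$|w|^p\ge\theta^p(1+y),\qquad\text{where }y=\frac{p(p-1)\kappa^2}{16}<3 .$$

Hence

$$|w|-\theta\ge\frac{\theta\ln(1+y)}p\ge\frac{\theta y}{4p}=\frac{\theta(p-1)\kappa^2}{64}.$$

This is at least a universal constant times $(p-1)/n$.

*Case $144\sqrt n<p\le\infty$.* Let

$$\Lambda=\min\Big\{\ln K,\ n,\ \frac{p^2}{144^2n}\Big\}\ge\ln2,\qquad L=\lfloor e^\Lambda\rfloor .$$

Then $\Lambda/2\le\ln L\le\Lambda$, and $\ln(2L)/p\le2\ln L/p\le\kappa/4$. By (10),

$$|w|\ge\theta(1+\kappa)(2L)^{-1/p}\ge\theta(1+\kappa)(1-\kappa/4)\ge\theta(1+\kappa/2).$$

Moreover,

$$\kappa\ge\frac1{18\sqrt2}\min\Big\{\sqrt{\frac{\ln K}n},\ 1,\ \frac p{144n}\Big\}.$$

In both cases, $n\le2M$ implies that $K^{1/p}(|w|-\theta)$ is at least a universal constant times ρ. ∎

**Remark 1.** Take L = 2, and replace U by the target whose coordinates all equal $1-\theta$. This target is attainable under both distributions. The penalty for missing it is $\|(w-\theta\mathbf 1)^+\|_p$. The reduction in Step 1 still applies. By (10), every mechanism has penalty at least $(K/4)^{1/p}\theta\kappa/5$ under one of the two distributions. This has order $M^{-1/2}$ for every $p\in[1,\infty]$.

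### A.4. Proof of Theorem 3

The vectors $w(\pi)$ form a bounded convex subset of $\mathbb R_+^K$. By the minimax theorem, there is $z^*\ge0$ with $\|z^*\|_q\le1$ and $\inf_\pi z^{*\top}w(\pi)=d$. Thus $h(\omega)=\min_xz^{*\top}g(x,\omega)\ge0$ has mean d. Let $\sigma=pD/n$.

Fix a policy, and let g be its shortfall in a random scenario. Write $v=\mathbf Eg$ and $\varepsilon=\|v\|_p-d$. On one validation block, let $\hat v$ and $\bar h$ be the averages of g and h. Define

$$\hat\varepsilon=\|\hat v\|_p-\bar h\ \ge\ z^{*\top}\hat v-\bar h\ \ge0 .$$

**Step 1: $\mathbf E\hat\varepsilon\le\varepsilon+\sigma$.** Let $\nu_k=(\mathbf E\hat v_k^p)^{1/p}$, and let $g^{(1)}$ be the first shortfall in the block. The variable $\hat v_k-g_k^{(1)}/n$ is independent of $g^{(1)}$. By symmetry,

$$\nu_k^p=\mathbf E\big[g^{(1)}_k\hat v_k^{\,r}\big]\le v_k\,\mathbf E(\hat v_k+\Delta_k/n)^r\le v_k(\nu_k+\Delta_k/n)^r .$$

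The inequality $(1+t)^{-r}\ge1-rt$ then gives $\nu_k\le v_k+r\Delta_k/n$. Hence $\mathbf E\|\hat v\|_p\le\|\nu\|_p\le\|v\|_p+\sigma$.

**Step 2: If $\varepsilon>0$, then $\mathbf P(\hat\varepsilon\le\varepsilon/2)\le32\sigma/\varepsilon$.** Coordinates with $v_k=0$ vanish almost surely, so we discard them. Let $z_k=(v_k/\|v\|_p)^r$, so that $\|z\|_q=1$. The variable $X=z^\top g-h$ has mean ε, and $\hat\varepsilon$ is at least the block average of X.

Put $t_k=z_k^*/z_k$. Since $(z+z^*)^\top g\le2D$, the Cauchy–Schwarz inequality gives

$$\mathbf E\big[((z-z^*)^\top g)^2\big]\le2D\sum_kv_kz_k\frac{(t_k-1)^2}{t_k+1}.$$

For $t\ge0$,

$$\frac{(t-1)^2}{2(t+1)}\le(\sqrt t-1)^2\le t\ln t-t+1\le p\Big(\frac{t^q-1}q-t+1\Big).$$

The second inequality uses $t\ln t\ge2(t-\sqrt t)$. The third uses $t^q\ge t+(q-1)t\ln t$.

Because $v_kz_k=\|v\|_pz_k^q$ and $\|z^*\|_q\le1$, we have $\sum_kv_kz_k(t_k^q-1)\le0$. It follows that

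$$\mathbf E\big[((z-z^*)^\top g)^2\big]\le4pD\big(\|v\|_p-z^{*\top}v\big).$$

Also $z^{*\top}g-h\in[0,D]$, so

$$\mathbf E\big[(z^{*\top}g-h)^2\big]\le D\big(z^{*\top}v-d\big).$$

The two differences on the right are nonnegative and sum to ε. Hence $\mathbf EX^2\le8pD\varepsilon$, and Chebyshev's inequality proves the claim.

**Step 3: Selection.** By Theorem 1 and Markov's inequality, each trained policy has error at most 64σ with probability at least 1/2. Except with probability $2^{-R}$, some policy i has this property. Condition on the trained policies, and set $\alpha=520\sigma$.

Let j be any policy with error above 4α. On each block b, Steps 1 and 2 give

$$\mathbf P(\hat\varepsilon_{ib}>\alpha)\le\tfrac18,\qquad\mathbf P(\hat\varepsilon_{jb}\le2\alpha)\le\tfrac18 .$$

The term $\bar h$ is common to all policies, so $s_{lb}=\hat\varepsilon_{lb}-\min_{l'}\hat\varepsilon_{l'b}$ for every l. With probability at least 3/4 we therefore have

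$$s_{ib}\le\hat\varepsilon_{ib}\le\alpha<\hat\varepsilon_{jb}-\hat\varepsilon_{ib}\le s_{jb}.$$

By Hoeffding's inequality, this holds on a majority of the blocks except with probability $e^{-R/8}$. In that case j is not returned. The total failure probability is at most

$$2^{-R}+(R-1)e^{-R/8}\le Re^{-R/8}\le6e^{-R/16}\le\delta .$$

Otherwise the returned policy has error at most $4\alpha=2080\,pD/n$. ∎

### A.5. Proof of Proposition 2

Let the decisions be $1,\dots,2M$. Index the KPIs by the M-element subsets S of the decisions, and set $f_S(i)=\mathbb I(i\notin S)$. Then $U=(1,\dots,1)$, and a lottery λ has $w_S=\lambda(S)$. These coordinates average to 1/2, and the uniform lottery makes them all equal. Hence $d_p=K^{1/p}/2$.

Suppose that λ is supported on at most M decisions, so that $\sum_i\lambda_i^2\ge1/M$. For a uniformly random S, the variable $Y=2\lambda(S)-1\in[-1,1]$ is symmetric. Its second moment is

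$$\mathbf EY^2=\frac{2M\sum_i\lambda_i^2-1}{2M-1}\ge\frac1{2M}.$$

By (11), $\mathbf E(1+Y)^p\ge1+y$, where $y=p(p-1)/(16M)\le1$. The error of the lottery is therefore at least

$$\frac{K^{1/p}}2\big((1+y)^{1/p}-1\big)\ge\frac{K^{1/p}\,y}{4p}=\frac{(p-1)K^{1/p}}{64M}.\qquad∎$$
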